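# On the Convexity of Quadratic Images with Finitely Many Degenerate Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A definite quadratic map $\mathbb R^n\to\mathbb R^m$ with $n\ge m$ is known to have a convex image if no supporting hyperplane meets the image in more than one point. We find how far this extends when finitely many such hyperplanes are allowed, each meeting the image in a convex set. For $m\ge3$ convexity still follows if $n>2m-5$, except for $m=3,4,6,10$, where one needs $n>2m-4$. Explicit examples with a single such hyperplane show that the bound is exact for every $m\ge 3$.

We also give a necessary and sufficient condition for convexity of a full-dimensional joint numerical range of $m\ge2$ matrices, assuming that a lowest eigenvector of their linear combinations can be chosen continuously outside finitely many directions. Under this assumption, non-convex ranges of real symmetric $n\times n$ matrices exist exactly when $m\le n\le m-1+\rho(m-1)$, where $\rho$ is the Radon–Hurwitz function. We find the corresponding sizes for hermitian matrices as well.

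## 1 Introduction and Main Results

Let $\mathbb V$ be $\mathbb R^n$ or $\mathbb C^n$, and let $N$ be its real dimension. We study the image $\mathscr F(f)=f(\mathbb V)\subset\mathbb R^m$ of a quadratic map

$$f_i(x)=x^*A_ix-v_i^*x-x^*v_i+f_i^0,\qquad i=1,\dots,m, \tag{1.1}$$

with symmetric (hermitian) matrices $A_i$. The map is *definite* if some combination $c\cdot A=\sum c_iA_i$ is positive-definite. For $m=2$ and $N\ge2$ definiteness implies that $\mathscr F(f)$ is convex [4]. For larger $m$ it does not.

A sufficient condition for general $m$ was found by Dymarsky [1]. Put

$$C_-=\{c:\ |c|=1,\ c\cdot A\succeq0,\ \ker(c\cdot A)\ne0,\ (c\cdot A)x=c\cdot v\ \text{is solvable}\}. \tag{1.2}$$

These are the directions in which $c\cdot f$ has more than one minimizer. For a definite map they are the normals of the supporting hyperplanes that meet $\mathscr F(f)$ in more than one point. Such an intersection is called a *flat edge*.

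By [1], a definite map with empty $C_-$ has a convex image when $N\ge m$. The restriction on $N$, recorded in [3], excludes the paraboloid $x\mapsto(x,|x|^2)$. The later work [3] tests convexity by searching for flat edges that are themselves non-convex. This raises the question whether convex flat edges are harmless. For real maps with finite $C_-$ we determine exactly in which dimensions they are. Define

$$\nu(m)=\begin{cases}2m-4,& m=3,4,6,10,\\ 2m-5,&\text{all other } m\ge3.\end{cases} \tag{1.3}$$

**Proposition 1.** Let $m\ge3$, and consider definite maps with finite $C_-$ whose image does not lie in a hyperplane.

(a) If $N\ge m$ and $\dim_{\mathbb R}\ker(c\cdot A)\ne m-2$ for every $c\in C_-$, then $\mathscr F(f)$ is convex.

(b) If $N>\nu(m)$, then $\mathscr F(f)$ is convex if and only if every flat edge is convex.

(c) For every $n$ with $m-1\le n\le\nu(m)$ there is such a map $\mathbb R^n\to\mathbb R^m$ for which $C_-$ is a single vector, the flat edge is convex, and $\mathscr F(f)$ is not convex.

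*Comment 1.* Part (a) contains the above criterion of [1] and assumes nothing about the shape of the flat edges. If $\mathbb V=\mathbb C^n$ and $m$ is odd, its condition on the kernels holds automatically. We claim that $\nu(m)$ is optimal only for real maps.

*Comment 2.* By (c), one convex flat edge can destroy convexity even when there are almost twice as many variables as equations. A search for non-convex flat edges cannot detect these examples.

*Comment 3.* Finiteness is a real restriction. By the dimension count in [1], a non-empty $C_-$ typically has dimension $m-3$ in the real case and $m-4$ in the complex case.

Our second result concerns the joint numerical range

$$\mathcal F(\mathcal A)=\{Q(x):\ x\in\mathbb V,\ |x|=1\},\qquad Q_i(x)=x^*\mathcal A_ix,\quad i=1,\dots,m. \tag{1.4}$$

Gutkin, Jonckheere and Karow [5] proved that it is convex if the lowest eigenvalue of $c\cdot\mathcal A$ has constant multiplicity and the corresponding eigenspaces do not sweep out $\mathbb V$; see also Sheriff [6]. The first criterion of [1, §3.1] allows one direction of multiplicity $n-1$, with a simple eigenvalue elsewhere. It involves an auxiliary map, and [1] asks for a formulation in terms of the matrices alone. We work under a weaker hypothesis than either of these.

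**(C)** Outside a finite set of unit vectors $c$, a unit eigenvector for the lowest eigenvalue of $c\cdot\mathcal A$ can be chosen continuously in $c$.

Write $\rho(d)=8a+2^b$ when $d$ is an odd multiple of $2^{4a+b}$ and $0\le b\le3$.

**Proposition 2.** Let $m\ge2$, and consider tuples satisfying (C) for which $\mathbb I,\mathcal A_1,\dots,\mathcal A_m$ are linearly independent.

(a) $\mathcal F(\mathcal A)$ is non-convex if and only if, for some unit vector $e$, the lowest eigenspace $E$ of $e\cdot\mathcal A$ has the following three properties:

1. $\dim_{\mathbb R}E=m-1$;
2. $Q$ is constant on the unit vectors of $E$;
3. the vector $B(z,w)=(\operatorname{Re}z^*\mathcal A_iw)_{i=1}^m$ is non-zero for all non-zero $z\in E^\perp$ and $w\in E$.

In that case $\operatorname{Conv}[\mathcal F(\mathcal A)]\setminus\mathcal F(\mathcal A)$ is an open convex set.

(b) Such tuples of real symmetric matrices with a non-convex range exist if and only if

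$$m\le n\le m-1+\rho(m-1). \tag{1.5}$$

For hermitian matrices they exist if and only if $m$ is odd and $n=(m+1)/2$, or $m\equiv1\pmod 4$ and $n=(m+3)/2$.

*Comment 4.* Condition (C) holds if the multiplicity is constant outside one direction, because the eigenspaces then form a vector bundle over a contractible base. It also holds if the eigenvalue is simple outside finitely many directions, unless $m=3$ in the real case or $m=4$ in the complex case. Indeed, a punctured $\mathbb S^{m-1}$ is homotopy equivalent to a wedge of $(m-2)$-spheres, and real and complex line bundles are classified by $H^1(\,\cdot\,;\mathbb Z_2)$ and $H^2(\,\cdot\,;\mathbb Z)$. Section 4.4 shows that both exceptions are needed, and that a finite set cannot be replaced by an arc.

*Comment 5.* In the situation of the first criterion of [1], Proposition 2 gives convexity with no auxiliary map, unless $n=m$ in the real case or $2n=m+1$ in the complex case.

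We use one classical theorem. Call a bilinear map *non-singular* if it is non-zero on all pairs of non-zero vectors.

**(HR)** A non-singular bilinear map $B:\mathbb R^r\times\mathbb R^d\to\mathbb R^d$ exists only if $r\le\rho(d)$ [9, 10]. For $r\le\rho(d)$ there is one with $|B(z,w)|=|z||w|$ (Hurwitz and Radon, see [11]). In particular, $r=d$ is possible only for $d=1,2,4,8$.

Our proofs build on the idea, used in [2, 5, 6], of excluding a hole by means of a sphere of minimizers. The new step is to determine what happens where this sphere is punctured. The ellipsoids of section 3 occur, for $\dim E=n-1$, in Li and Poon [7, Proposition 3.5]. Radon–Hurwitz bounds arising from a hidden bilinear map are known for quadratic maps between spheres [8].

Section 2 proves parts (a) and (b) of Proposition 1. Section 3 proves the criterion and the restrictions on $n$ in Proposition 2. Section 4 constructs the examples that complete both propositions.

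## 2 Convexity of $\mathscr F(f)$ for Finite $C_-$

### 2.1 Minimizers near an isolated direction

Both propositions use the following setting. Let $S$ be a sphere centered at the origin of a Euclidean space, and let $g:S\to\mathbb R^{d+1}$ be continuous, with $d\ge1$. For $c\in\mathbb S^d$ let $X(c)$ be the set of minimizers of $c\cdot g$. We assume there is a finite set $\Sigma\subset\mathbb S^d$ such that:

- there is a continuous choice $x(c)\in X(c)$ on $\mathbb S^d\setminus\Sigma$;
- for $e\in\Sigma$ the set $X(e)=S\cap(x_e+E)$ is a sphere of positive radius, where $E=E(e)$ is a linear subspace and $x_e\perp E$.

By compactness, $x(c)$ approaches the set $X(e)$ as $c\to e$. Hence the orthogonal projection $P_Ex(c)$ does not vanish near $e$. Its restriction to the boundary of a small disk around $e$ is a map into $E\setminus\{0\}$, which we call the *link* of $e$. All homology below has coefficients in $\mathbb Z_2$.

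**Lemma 1.** Suppose $0$ is an interior point of $\operatorname{Conv}[g(S)]$ and $0\notin g(S)$. Suppose also that $g/|g|$ induces the zero map on $H_d$. Then some $e\in\Sigma$ has $\dim E=d$ and a link that is not null-homotopic.

*Proof.* Consider the open set

$$Y=\{(c,x)\in\mathbb S^d\times S:\ c\cdot g(x)<0\}.$$

It contains all pairs with $x\in X(c)$. On $Y$ the vectors $c$ and $-g(x)$ form an acute angle, so the projection $\pi(c,x)=c$ is homotopic to $-g(x)/|g(x)|$. Therefore $\pi$ is zero on $H_d(Y)$.

For each $e\in\Sigma$ choose a thin tubular neighborhood $U_e$ of $X(e)$ and a small closed disk $D_e$ around $e$. We take the disks disjoint, with $D_e\times U_e\subset Y$ and $x(D_e\setminus\{e\})\subset U_e$. The map $(c,x)\mapsto P_Ex$ is a homotopy equivalence from $D_e\times U_e$ to $E\setminus\{0\}$.

Suppose the conclusion fails. Then every link is zero on reduced homology in degree $d-1$, so the graph of $x(c)$ over $\partial D_e$ bounds a chain in $D_e\times U_e$. Add these chains to the graph of $x(c)$ over the complement of the open disks. The result is a $d$-cycle in $Y$ whose projection covers that complement exactly once. Its image in $H_d(\mathbb S^d)$ is non-zero, a contradiction. ∎

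The second lemma uses the fact that $x(c)$ is a minimizer. It does not assume that $g$ omits any value.

**Lemma 2.** Let $e\in\Sigma$, and let $E=E_+\oplus E_-$ be an orthogonal sum of non-zero subspaces. Suppose that for some non-zero $b\perp e$ and some $\tau$, the function $\psi=b\cdot g-\tau$ is positive on $S\cap(x_e+E_+)$ and negative on $S\cap(x_e+E_-)$. Then the link of $e$ is null-homotopic.

*Proof.* Parametrize the directions near $e$ by $e+sb+u$, where $u\perp e,b$ and $(s,u)$ lies in the box $|s|,|u|\le\delta$. Write $x(s,u)$ for the chosen minimizer when $(s,u)\ne0$.

Let $x_1,x_2$ be any minimizers at $(s_1,u)$ and $(s_2,u)$, with $s_1<s_2$. Adding the two inequalities that express their minimality gives

$$\psi(x_1)\ge\psi(x_2). \tag{2.1}$$

Since $\psi$ takes both signs on $X(e)$, it follows that

$$\psi(x(-\delta,0))>0>\psi(x(\delta,0)). \tag{2.2}$$

Let $P_\pm$ be the projections on $E_\pm$. For small $\delta$, compactness and the hypothesis give

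$$P_+x(s,u)=0\ \Rightarrow\ \psi(x(s,u))<0,\qquad P_-x(s,u)=0\ \Rightarrow\ \psi(x(s,u))>0. \tag{2.3}$$

The maps $\beta_\pm(s,u)=(|s|+|u|)P_\pm x(s,u)$, extended by zero at the origin, are continuous on the whole box. For $0\le t\le1$ put

$$H_t(s,u)=\beta_+(s_1,u)+\beta_-(s_2,u),\qquad s_1=(1-t)s-t\delta,\quad s_2=(1-t)s+t\delta .$$

A zero of $H_t$ requires both terms to vanish. For $u\neq0$ this gives $\psi(x(s_1,u))<0<\psi(x(s_2,u))$ with $s_1\le s_2$, which is impossible by (2.1). For $u=0$, (2.2) and (2.3) exclude a zero whenever $s_1=-\delta$ or $s_2=\delta$.

Thus no $H_t$ vanishes on the boundary of the box, and $H_1$ vanishes nowhere in the box. On the boundary, $H_0$ is a positive multiple of the link. Hence the link is null-homotopic. ∎

### 2.2 A normal form for non-convex images

Let $f$ be as in Proposition 1, with $N\ge m$, and put $d=m-2$. We treat a complex map as a real map on $\mathbb R^N$, which changes neither the image nor $C_-$. By definiteness, affine changes of the variables and the values give

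$$f(x)=(|x|^2,\ g(x)),\qquad g:\mathbb R^N\to\mathbb R^{d+1}.$$

In this subsection $A_i,v_i$ denote the coefficients of $g$.

For $c\in\mathbb S^d$ let $\lambda(c)$ be the lowest eigenvalue of $c\cdot A$, and let $E(c)$ be its eigenspace. Call $e$ *exceptional* if $e\cdot v\perp E(e)$. Up to normalization, $C_-$ consists of the vectors $(-\lambda(e),e)$ with $e$ exceptional, so there are finitely many such $e$. For each of them define $x_e\perp E(e)$ by $(e\cdot A-\lambda(e))x_e=e\cdot v$.

We recall the standard description of the minimizers of $c\cdot g$ on the sphere $S_R=\{|x|=R\}$, as in [2]. When $\mu$ increases from $-\infty$ to $\lambda(c)$, the norm of $(c\cdot A-\mu)^{-1}c\cdot v$ moves continuously from $0$ to $\infty$, or to $|x_e|$ if $c=e$ is exceptional. Hence for every $R>0$ there is $\mu\le\lambda(c)$ such that $(c\cdot A-\mu)x=c\cdot v$ has a solution on $S_R$. We need $\mu=\lambda(c)$ only when $c=e$ is exceptional and $R\ge|x_e|$.

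Such a solution is a global minimizer of the convex function $c\cdot g-\mu|x|^2$. This has two consequences.

First, the minimizer of $c\cdot g$ on $S_R$ is unique, and so continuous in $(c,R)$, unless $c=e$ is exceptional and $R>|x_e|$. In that case the minimizers form the sphere $S_R\cap(x_e+E(e))$. We are therefore in the setting of section 2.1.

Second, the inequality

$$c\cdot y-\mu h\ \ge\ \min_{S_R}c\cdot g-\mu R^2$$

holds for all $(h,y)$ in $\mathscr F(f)$, and hence in its closed convex hull $K$. So the section of $K$ at $h=R^2$ equals $\operatorname{Conv}[g(S_R)]$. The section at $h=0$ is one point, because $\mathscr F(f)$ lies in a closed convex set $|y-g(0)|\le \text{const}\cdot(\sqrt h+h)$. In particular $K=\operatorname{Conv}[\mathscr F(f)]$.

Now suppose that $\mathscr F(f)$ is not convex. It is closed because $f$ is proper, and $K$ has interior points. Hence some interior point $(R^2,y_0)$ of $K$ is missing from $\mathscr F(f)$. Since $N-1>d$, we have $H_d(S_R)=0$. Lemma 1, applied to $g-y_0$, gives an exceptional $e$ with $|x_e|<R$, with $E=E(e)$ of dimension $d=m-2$, and with a link that is not null-homotopic. This proves Proposition 1(a).

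The homotopy class of this link does not depend on $R>|x_e|$. Indeed, when $R$ runs over a compact interval of such values, $P_Ex(c)$ stays non-zero on one fixed punctured neighborhood of $e$.

We claim that for every $b\perp e$ the form $w^T(b\cdot A)w$ on $E$ equals $\theta_b|w|^2$ for some number $\theta_b$. Otherwise choose $\theta$ between its extreme eigenvalues and different from all its eigenvalues. Let $E_+$ and $E_-$ be the spectral subspaces above and below $\theta$. On $S_R\cap(x_e+E)$ we have

$$b\cdot g(x_e+w)=w^T(b\cdot A)w+O(R),\qquad |w|^2=R^2-|x_e|^2 .$$

For large $R$, Lemma 2 applies with $\tau=\theta R^2$ and makes the link null-homotopic. This contradiction proves the claim.

Write $x=x_e+z+w$ with $z\in E^\perp$ and $w\in E$, and consider the following $m$ independent combinations of the components of $f$.

- Up to a constant, $e\cdot g-\lambda(e)|x|^2$ is a positive-definite form in $z$ alone.
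- For $b$ in a basis of $e^\perp$, the functions $b\cdot g-\theta_b|x|^2$ are affine in $w$.
- The last combination is $|x|^2=|w|^2+|x_e+z|^2$.

After a linear change of $z$ the map takes the form

$$f(z,w)=\big(|z|^2,\ \ M(z)w+q(z),\ \ |w|^2+a(z)\big),\qquad z\in\mathbb R^r,\quad w\in\mathbb R^d. \tag{2.4}$$

Here $r=N-d\ge2$, the $d\times d$ matrix $M(z)$ is affine in $z$, the functions $q$ and $a$ are quadratic, and $a\ge0$. We denote the three groups of values by $(p,y,h)$.

### 2.3 The bound on the number of variables

Flat edges of a convex image are convex. For the other direction of Proposition 1(b), suppose that $N\ge m$, that all flat edges are convex, and that $\mathscr F(f)$ is not. We show that $N\le\nu(m)$. This suffices because $\nu(m)\ge m-1$.

We use the form (2.4). The matrix $M(0)$ is singular, since otherwise the flat edge $p=0$ would be the graph of a strictly convex function of $y$, which is not a convex set.

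Every supporting hyperplane meets $K$ in the convex hull of a point or of a flat edge. Therefore $\partial K\subset\mathscr F(f)$. Take an interior point $(p_0,y_0,h_0)$ of $K$ outside $\mathscr F(f)$, so that $p_0>0$. Let $Z$ be the set of those $z$ on the sphere $|z|^2=p_0$ for which some $w$ satisfies

$$M(z)w+q(z)=y_0,\qquad |w|^2+a(z)\le h_0. \tag{2.5}$$

The set $Z$ is closed by compactness. It is non-empty, because decreasing $h$ from $(p_0,y_0,h_0)$ leads to a point of $\partial K$.

Equality cannot hold in the second relation of (2.5), since $(p_0,y_0,h_0)$ is not in the image. It follows that $M(z)$ is invertible for $z\in Z$, for otherwise moving $w$ along the kernel would produce equality. These two facts show that $Z$ is open in the sphere. The sphere is connected, so

$$M(z)\ \text{is invertible whenever}\ |z|^2=p_0. \tag{2.6}$$

Write $M(z)w=M(0)w+B(z,w)$ with $B$ bilinear. Let $\mathcal W\subset\mathbb{RP}^{d-1}$ be the set of lines $[w]$ such that $M(z)w=0$ for some $z$ with $|z|^2\le p_0$. This set is closed, and it is non-empty because $M(0)$ is singular. By (2.6), any such $z$ lies strictly inside the ball.

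For $[w]\in\mathcal W$ the map $B(\,\cdot\,,w):\mathbb R^r\to\mathbb R^d$ is injective. Otherwise $M(z)w=0$ would hold along a whole line of points $z$, and this line would cross the sphere. Hence $r\le d$.

If $r=d$, the map $B(\,\cdot\,,w)$ is invertible. The equation $M(z)w=0$ then has a solution inside the ball for all nearby $w$, so $\mathcal W$ is also open. Thus $\mathcal W=\mathbb{RP}^{d-1}$ and $B$ is non-singular. By (HR), $d\in\{1,2,4,8\}$.

So $N=d+r\le2d-1$, except that $N=2d$ is possible for these four values of $d$. Since $d=m-2$, this is the bound $N\le\nu(m)$, and Proposition 1(b) follows.

## 3 Convexity of the Joint Numerical Range

In this section $d=m-1$ and $S$ is the unit sphere of $\mathbb V$. Condition (C) puts us in the setting of section 2.1, with $x_e=0$ and with $E(e)$ the lowest eigenspace of $e\cdot\mathcal A$. Linear independence means that $K=\operatorname{Conv}[\mathcal F(\mathcal A)]$ has interior points.

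### 3.1 Proof of the criterion

We first describe the range when $E$ has properties 1 and 2. Let $y_*$ be the value of $Q$ on $S\cap E$. For a unit vector $z\in E^\perp$, a real $t$ and $w\in E$ with $t^2+|w|^2=1$, we have

$$Q(tz+w)=T_z(t^2,tw),\qquad T_z(s,\omega)=y_*+s\,(Q(z)-y_*)+2B(z,\omega). \tag{3.1}$$

The pair $(s,\omega)=(t^2,tw)$ runs over the sphere $s^2+|\omega|^2=s$ in $\mathbb R\times E$. Let $\mathcal E_z$ be the image of this sphere under $T_z$. Then $\mathcal F(\mathcal A)=\bigcup_z\mathcal E_z$.

We have $e\cdot B=0$ and $e\cdot(Q(z)-y_*)>0$. So the affine map $T_z$ is invertible exactly when $B(z,\,\cdot\,):E\to e^\perp$ is.

*Sufficiency.* If property 3 also holds, every $\mathcal E_z$ is a non-degenerate ellipsoid. Let $\mathcal H$ be the set of points strictly inside all of them. It is convex, contained in $K$ and disjoint from $\mathcal F(\mathcal A)$. It is open because $z$ ranges over a compact set.

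Moreover $T_z^{-1}(y_*+\eta e)=\eta\,(s_z,\omega_z)$, where $s_z>0$ and $\omega_z$ depend continuously on $z$. For small $\eta>0$ all these points satisfy $s^2+|\omega|^2<s$. Thus $\mathcal H$ is non-empty and the range is not convex.

*Necessity.* If the range is not convex, it misses an interior point $y_0$ of $K$. Put $g=Q-y_0$. Since $g$ is even, $g/|g|$ factors through a map

$$\bar g:\mathbb{RP}^{N-1}\to\mathbb S^d .$$

The double cover of a real projective space by a sphere is zero on reduced homology mod 2. So Lemma 1 applies, and it gives a direction $e$ with property 1 whose link is not null-homotopic.

If $b\cdot Q$ were non-constant on $S\cap E$ for some $b\perp e$, we could split $E$ into spectral subspaces as in section 2.2 and contradict Lemma 2. The function $e\cdot Q$ is constant there as well. This gives property 2.

To get property 3, repeat the construction of Lemma 1 in the quotient of $Y$ by $x\mapsto-x$. At each puncture $e'\in\Sigma$, the boundary cycle now lies in a set homotopy equivalent to the real projective space of $E(e')$. It comes from the double cover, so it bounds. We obtain a $d$-cycle whose projection is non-zero in $H_d(\mathbb S^d)$. Hence $\bar g$ is non-zero on $H_d(\mathbb{RP}^{N-1})$.

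This group is generated by any projective subspace of dimension $d$, in particular by the projectivization of $\mathbb Rz\oplus E$. So $\bar g$ maps that subspace onto $\mathbb S^d$. In other words, $\mathcal E_z$ meets every ray starting at $y_0$, and it does not contain $y_0$. Such a set cannot lie in a hyperplane. Therefore every $T_z$ is invertible, which is property 3, and $y_0\in\mathcal H$.

With $E$ now fixed, the last two paragraphs apply to every interior point of $K$ outside the range. Any other point of $K\setminus\mathcal F(\mathcal A)$ is a limit of such points and lies on no $\mathcal E_z$, so it too belongs to $\mathcal H$. Hence $K\setminus\mathcal F(\mathcal A)=\mathcal H$. This proves Proposition 2(a).

### 3.2 The possible sizes

Suppose the range is not convex. Then $B:E^\perp\times E\to e^\perp$ is non-singular, and $E^\perp\ne0$ by linear independence. In the real case (HR) gives $1\le n-d\le\rho(d)$, which is (1.5).

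In the complex case let $k=\dim_{\mathbb C}E$ and $r=n-k$, so that $m=2k+1$. The map $B$ is unchanged when $z$ and $w$ are multiplied by the same phase. It therefore trivializes, as a real vector bundle, the bundle

$$\big((S\cap E^\perp)\times E\big)/U(1)\ \longrightarrow\ \mathbb{CP}^{r-1}.$$

This bundle is a sum of $k$ copies of a line bundle whose first Chern class $\alpha$ generates $H^2(\mathbb{CP}^{r-1};\mathbb Z)$. Its first Pontryagin class is $k\alpha^2$, and its second Stiefel–Whitney class is $k\alpha$ mod 2. Both must vanish. Hence $r\le2$, and $k$ is even if $r=2$. These are the sizes listed in Proposition 2(b).

## 4 Examples

The maps that prove Proposition 1(c) have the form

$$f(z,w)=\big(|z|^2,\ \ M(z)w,\ \ |w|^2-2\zeta\big),\qquad z=(\zeta,u)\in\mathbb R\times\mathbb R^{r-1},\quad w\in\mathbb R^d, \tag{4.1}$$

with $d=m-2$ and $n=r+d$. They are definite, as one sees by adding the first and last components. We will choose the affine matrix $M(z)$ so that:

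- **(i)** $M(0)$ is singular;
- **(ii)** $M(z)$ is invertible on some sphere $|z|^2=p_0$;
- **(iii)** for all $\mu\in\mathbb R$ and $b\in\mathbb R^d$, the function $\Phi(z)=\mu|z|^2-|M(z)^Tb|^2-2\zeta$ has at most one minimizer.

Let us check that these properties suffice. Consider a non-zero combination

$$\mu|z|^2+2b\cdot M(z)w+\gamma\,(|w|^2-2\zeta)$$

that attains its minimum. Then $\gamma\ge0$. If $\gamma>0$ we normalize to $\gamma=1$, and the combination becomes $|w+M(z)^Tb|^2+\Phi(z)$. By (iii) its minimizer is unique. If $\gamma=0$, then $M(z)^Tb=0$ for all $z$, so $b=0$ by (ii), and $\mu>0$.

Thus $C_-$ is the single vector $(1,0,\dots,0)$. In particular no non-zero combination is constant, so the image does not lie in a hyperplane. The flat edge is $\{(0,M(0)w,|w|^2)\}$. By (i) it is the epigraph of a convex quadratic function on the range of $M(0)$, so it is convex.

By (ii), every point $(p_0,0,h)$ of the image has $w=0$, and hence $h\le2\sqrt{p_0}$. But for $|z|^2=p_0$ the midpoint of $f(z,w)$ and $f(z,-w)$ is $(p_0,0,|w|^2-2\zeta)$, and $|w|$ is arbitrary. So the image is not convex.

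### 4.1 $\mathbb R^{2m-4}\to\mathbb R^m$ example

Let $z$ and $w$ be real numbers, complex numbers, quaternions or octonions, so that $m=3,4,6$ or $10$. Take

$$f(z,w)=\big(|z|^2,\ \ zw,\ \ |w|^2-2\operatorname{Re}z\big). \tag{4.2}$$

This is the cone over a Hopf map with one linear term added. Properties (i) and (ii) are immediate. The function $\Phi=(\mu-|b|^2)|z|^2-2\operatorname{Re}z$ is bounded below only when it is strictly convex, which gives (iii). Here $n=2m-4$, and the only flat edge is a half-line.

### 4.2 $\mathbb R^{2m-5}\to\mathbb R^m$ example

For any $m\ge4$ let $u\in\mathbb R^{d-2}$ and

$$M(z)=\begin{pmatrix}\zeta&0&\epsilon u^T\\ 0&\zeta+\delta&-\epsilon u^T\\ -\epsilon u&-\epsilon u&(\zeta+1)\mathbb I\end{pmatrix},\qquad \epsilon=\frac14,\quad\delta=\frac{\epsilon^2}{2}=\frac1{32}. \tag{4.3}$$

Property (i) is clear. For $\zeta>-1$, the Schur complement of the lower block gives

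$$\det M(z)=(\zeta+1)^{d-2}\left[\zeta(\zeta+\delta)+\frac{\delta\epsilon^2|u|^2}{\zeta+1}\right].$$

Let $|z|^2=1/4$. If $\zeta\notin[-\delta,0]$, the bracket is positive. If $\zeta\in[-\delta,0]$, it is at least $-\delta^2/4+2\delta^2(1/4-\delta^2)>0$. This proves (ii).

For (iii), write $b=(b_1,b_2,b')$ with $b'\in\mathbb R^{d-2}$. Then

$$M(z)^Tb=\big(\zeta b_1-\epsilon\,u\cdot b',\ \ (\zeta+\delta)b_2-\epsilon\,u\cdot b',\ \ (\zeta+1)b'+\epsilon(b_1-b_2)u\big).$$

The quadratic and linear parts of $\Phi$ are

$$\Phi_2=(\mu-|b|^2)\zeta^2+4\epsilon b_2\zeta\,(u\cdot b')+U(u),$$

$$\Phi_1=-2\zeta\,(1+\delta b_2^2+|b'|^2)-2\epsilon\,\big(b_1-(1+\delta)b_2\big)(u\cdot b'),$$

where $U(u)=\mu|u|^2-\epsilon^2\big(2(u\cdot b')^2+(b_1-b_2)^2|u|^2\big)$.

Suppose $\Phi$ has two minimizers. Boundedness from below on the line $u=0$ forces $\mu>|b|^2$. Therefore

$$U(u)\ge(\mu-2\epsilon^2|b|^2)|u|^2\ge\tfrac12\mu|u|^2 .$$

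The difference $(\zeta,u)$ of the two minimizers satisfies $\Phi_2=\Phi_1=0$. Since $U$ is positive-definite, $\zeta\ne0$, and we rescale to $\zeta=1$.

Now $\Phi_2=0$ gives $\tfrac12\mu|u|^2\le4\epsilon|b||b'||u|$, and hence $|b||u|\le8\epsilon|b'|$. Using $|b_1-(1+\delta)b_2|\le2|b|$, we obtain

$$\Phi_1\le-2(1+|b'|^2)+32\epsilon^2|b'|^2=-2 .$$

This contradiction proves (iii).

Here $n=2d-1=2m-5$. The argument is unchanged if $u$ is confined to a subspace of $\mathbb R^{d-2}$, which gives every $n$ from $m-1$ to $2m-5$. Together with section 4.1, this completes the proof of Proposition 1.

### 4.3 Numerical ranges with one degenerate direction

Let $d=m-1$. We start from a real bilinear map $\beta(z,w)$ with values in $\mathbb R^d$, where $w$ has real dimension $d$ and $|\beta(z,w)|=|z||w|$.

- In the real case, (HR) provides one with $z\in\mathbb R^r$ for every $1\le r\le\rho(d)$.
- In the complex case, with $d=2k$, take $\beta(z,w)=\bar zw$. Here either $z\in\mathbb C$ and $w\in\mathbb C^k$, or $k$ is even, $z\in\mathbb H=\mathbb C^2$ and $w\in\mathbb H^{k/2}$. Complex scalars act on the left, so $\beta$ is invariant under a common phase.

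Let $\Lambda$ fix the first coordinate of $z$ and multiply the others by $3/4$. Define

$$Q(z,w)=\big(2\beta(\Lambda z,w),\ \ 2|\Lambda z|^2-|z|^2-|w|^2\big). \tag{4.4}$$

In the complex case the components are phase-invariant real quadratic forms, hence hermitian forms. On the unit sphere,

$$|Q|^2=1-4|\Lambda z|^2\big(|z|^2-|\Lambda z|^2\big).$$

Thus $|Q|\le1$, with equality exactly when $z$ is a multiple of the first basis vector.

A unit vector $y\ne(0,\dots,0,-1)$ has exactly one preimage up to a unit scalar. Indeed, $y_m$ determines $|z|>0$, and the other components then determine $w$. Hence the convex hull of the range is the unit ball, which gives the required linear independence. The minimum of $c\cdot Q$ is attained where $Q=-c$, so the lowest eigenvalue is simple except possibly at $c=(0,\dots,0,1)$. Condition (C) therefore holds.

The origin is not in the range. It would require $|\Lambda z|^2=1/2$ and $w=0$, whereas $|z|=1$ implies $|\Lambda z|^2\ge9/16$. So the range is non-convex for every size listed in Proposition 2(b). This completes the proof of Proposition 2.

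### 4.4 An arc of degenerate directions

Let $m\ge3$. Take the real example (4.4) with $r=1$ and with $m-1$ components, and call its matrices $\Gamma_1,\dots,\Gamma_{m-1}$. Their joint numerical range is the unit sphere. The eigenvalues of $b\cdot\Gamma$ lie in $[-|b|,|b|]$, and the lowest one equals $-|b|$. For $b\ne0$ it is simple outside one ray, and it is always simple if $m=3$. Put

$$\mathcal A_i=\begin{pmatrix}0&1\\1&1\end{pmatrix}\otimes\Gamma_i\quad(i<m),\qquad \mathcal A_m=\begin{pmatrix}0&0\\0&1\end{pmatrix}\otimes\mathbb I .$$

For $c=(b,c_m)$, the matrix $c\cdot\mathcal A$ splits into $2\times2$ blocks, one for each eigenvalue $\eta$ of $b\cdot\Gamma$. The lower eigenvalue of such a block is

$$\tfrac12\Big(c_m+\eta-\sqrt{(c_m+\eta)^2+4\eta^2}\Big).$$

This expression increases with $c_m+\eta$ and decreases with $\eta^2$. For $b\ne0$, its minimum over $[-|b|,|b|]$ is attained only at $\eta=-|b|$. Hence the lowest eigenvalue of $c\cdot\mathcal A$ is simple outside half of a great circle. For $m=3$ it is simple outside the two directions with $b=0$.

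The supporting hyperplane $y_m=1$ meets $\mathcal F(\mathcal A)$ in a hollow sphere, so the range is not convex. Appending $1\times1$ blocks given by an interior point of the convex hull changes neither this intersection nor the lowest eigenspaces. We therefore obtain non-convex examples of every size $n\ge2(m-1)$.

Taking the three Pauli matrices as $\Gamma_i$ gives, in the same way, arbitrarily large hermitian examples with $m=4$ and two degenerate directions. This proves the last assertion of Comment 4.
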